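\documentclass[preprint,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem*{lemma-non}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bu}{\mathbf{u}}

\begin{document}
\begin{frontmatter}

\title{Periodic EDF Is Nearly Optimal Among Additive Schedulability Tests for Constrained Linear Systems with Fixed Update Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Control loops with hard state and input constraints often share one processor. The usual design charges each loop a utilization, admits the loops if the charges fit, and runs them periodically under the Earliest Deadline First (EDF) policy. This paper asks how much any additive admission test could gain from schedulers and controllers that react to the physical states. The plants are decoupled discrete-time linear systems with convex constraints and bounded disturbances. Each update of a loop has a fixed cost and reloads an input buffer. If a plant is observed only when it is updated, then periodic EDF on a processor $\sigma>2$ times faster keeps every admitted task set safe against the fraction $1-2/\sigma$ of its disturbances, and this fraction is best possible. If the scheduler monitors all states free of charge, the answer changes. For stabilizable plants with polytopic disturbance sets and $M$ symmetric two-sided linear constraints, the fraction lost is $O(\sigma^{-1/2}\log(\sigma MKT))$, where $K$ is a recovery time and $T$ is the period. A speedup quadratic in this logarithm thus suffices for any fixed loss, and a family of plants shows that the exponent $2$ cannot be lowered. The periodic controllers can be taken to be command governors that may be terminated at any feasible iterate.
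\end{abstract}

\end{frontmatter}

\section{Introduction}
In a Cyber-Physical System (CPS), one processor commonly closes many feedback loops, each of which must keep its plant within hard limits. Whether the loops fit on the processor is a question about timing and physics at once. Hosseinzadeh, Sinopoli, Kolmanovsky, and Baruah \cite{ROTEC} approach it with periodic tasks, the Earliest Deadline First (EDF) policy, a utilization test, and an interruptible Command Governor (CG). They point out that real-time analysis has said little about physical constraints. They also set aside event- and self-triggered control, because several loops may ask for the processor at the same moment.

This leaves open whether the periodic architecture is merely convenient or close to the best possible. The plant in \cite{ROTEC} has no disturbances, so a stored safe input sequence stays safe forever. Under persistent disturbances safety itself consumes processor time, and one may hope to save most of that time by serving whichever plant is in danger. We determine how much can be saved by any method whose admission test adds up one charge per loop.

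\subsection{Prior Work on Real-Time Scheduling}
When the requirements are the deadlines of periodic tasks, Liu and Layland \cite{LL} showed that EDF with the utilization test cannot be improved. Policies that are not exactly optimal are usually rated by the extra processor speed they need \cite{KP}. When the requirements are physical constraints, periods and deadlines become design choices, and these results do not say whether periodic tasks are a good choice.

The closest work is by Colombo, Bahraini, Falcone, and Zanon \cite{Colombo,Bahraini}. It derives the demand of each constrained plant from an invariant set, relates the resulting problem to pinwheel scheduling, and constructs offline and online schedules that preserve invariance. Our benchmark fixes neither the invariant sets nor the controllers. It allows all plants to be controlled and scheduled jointly. State-dependent rules such as those in \cite{Walsh,Tabuada} come with sufficient conditions for stability, whereas we need a converse that covers all such rules.

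\subsection{Prior Work on Control With Limited Computing Capacity}
CGs \cite{Survey} and predictive controllers can be made to tolerate inexact or interrupted optimization \cite{ROTEC,GK,Amiri}. This reduces the work in one update. Triggering reduces the number of updates, including for constrained systems \cite{Hashimoto}.

For a single loop, event triggering can lower a stochastic cost at a given average rate \cite{Astrom}. In contrast, Antunes and Hespanha \cite{AH} show, under technical assumptions, that it cannot improve the optimal periodic $\ell_2$ gain while transmitting less often on average. For hard constraints on a shared processor, the average rate of one loop is not the relevant quantity (see Subsection~\ref{sec:example}).

\subsection{Proposed Solution}
An additive test admits $N$ copies of a plant on a processor whose speed is proportional to $N$. We turn any safe scheme for such a fleet into a periodic controller for a single plant.

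If a copy is observed only when it is served, we simulate the fleet, hide the real disturbance in the copies that are not about to be served, and apply the average input. This fails if the scheduler sees all disturbances before choosing whom to serve. We then use duality. A certificate against periodic control consists of a random disturbance and a random constraint. The fleet can profit only from early information about that constraint, and the total amount of this information is logarithmic in the number of constraints.

\subsection{Contribution}
The results concern decoupled linear plants with convex constraints, buffered inputs, and a fixed cost per update. We compare a given additive test with periodic EDF on a processor $\sigma$ times faster.
\begin{enumerate}
\item If plants are observed only when served, periodic EDF tolerates the fraction $1-2/\sigma$ of the disturbances (Theorem~\ref{thm:un}). The bound involves no parameter of the plant and is sharp (Proposition~\ref{prop:sharp}).
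\item If all states are monitored, a speedup of order $\log^2$ of the problem size makes the loss smaller than any fixed constant (Theorem~\ref{thm:mon}). This result requires stabilizability, a polytopic disturbance set, and a symmetric polytopic constraint set.
\item For some such plants, a speedup of order $\log^{2-o(1)}$ of the problem size is needed to keep the loss below an absolute constant (Theorem~\ref{thm:low}).
\end{enumerate}
We know of no earlier bounds of this kind for hard physical constraints. They do not cover a scheduler tailored to one particular mix of different plants, since such a design need not yield an additive test.

Several tools are borrowed: martingale multipliers for nonanticipativity \cite{RW}, conditionally independent copies as used in online learning \cite{RST}, entropy bounds for posterior martingales \cite{Neyman}, and the proof of Fefferman's inequality in \cite{Garsia}. The lower bound uses Kashin representations \cite{Kashin,LV}, heavy and light edges \cite{ST}, and derandomization by determinacy \cite{Spencer}.

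\subsection{Organization}
Section~\ref{sec:PF} states the model, and Section~\ref{sec:CG} describes the periodic governor. Section~\ref{sec:main} proves the guarantees. Section~\ref{sec:low} constructs the plant for which monitoring helps most, and Section~\ref{sec:con} concludes.

\subsection{Notation}
Ticks of the base clock are denoted by $k$, periods by $j$, and tasks or copies by $i$. Logarithms are natural unless a base is shown. We write $[n]=\{1,\dots,n\}$, and $\langle\cdot,\cdot\rangle$ is the standard inner product.

\section{Problem Formulation}\label{sec:PF}
This section defines the periodic implementation and the schemes with which it is compared.

\subsection{Setting}
Each task controls its own plant
\begin{equation}\label{eq:plant}
x(k+1)=Ax(k)+Bu(k)+w(k),\qquad x(0)=0,\qquad w(k)\in\cW .
\end{equation}
The plant is \emph{safe} if $(x(k),u(k))\in\cZ$ for all $k\ge0$ and all disturbance sequences.

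\begin{assumption}\label{as:plant}
The sets $\cZ$ and $\cW$ are compact and convex, and $0\in\cW$.
\end{assumption}

\begin{assumption}\label{as:cost}
The actuator reads its inputs from a buffer, which is initialized offline and changed only by jobs of its task. Every job of the task takes the same amount of work $\ell>0$, whichever control law is used. A processor of speed $S$ performs $S$ units of work per tick.
\end{assumption}

\subsection{Periodic Tasks and Real-Time Schedulability Condition}
As in \cite{ROTEC}, periodic tasks follow the Logical Execution Time paradigm \cite{Giotto}. For an integer $T\ge1$, period $j$ consists of the ticks $jT,\dots,(j+1)T-1$, and $\bu_j$ denotes the inputs in that period. The job released at $jT$ knows the states up to $x(jT)$ and delivers $\bu_{j+1}$ at $(j+1)T$. Thus a \emph{period-$T$ controller} is any rule in which $\bu_j$ depends only on the disturbances of periods $0,\dots,j-2$.

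We say that the plant \emph{tolerates $\alpha\cW$ at period $T$} if such a controller keeps it safe when $\cW$ is replaced by $\alpha\cW$. By \cite{LL}, preemptive EDF meets all deadlines of a set of periodic tasks if and only if
\begin{equation}\label{eq:LL}
\sum_i \ell_i/T_i\le S .
\end{equation}

\subsection{State-Dependent Schemes and Additive Tests}
An \emph{$(N,c)$-scheme} controls $N$ copies of one plant, each with its own disturbance. At tick $k$ it serves at most $c$ copies. For each of them it reads $x(0),\dots,x(k)$ and overwrites the buffered inputs $u(k+1),u(k+2),\dots$. The scheme is deterministic and has unlimited memory. It is safe if all copies are safe. We distinguish two classes.
\begin{itemize}
\item In an \emph{unmonitored} scheme, the choice of copies depends only on data read before tick $k$. The new inputs depend only on data read up to tick $k$, from any copy. Static tables and self-triggered rules are of this kind.
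\item In a \emph{monitored} scheme, both may depend on the states of all copies up to tick $k$. Event-triggered rules with any arbitration are of this kind.
\end{itemize}

An \emph{additive test} assigns a charge $U>0$ to each task and admits a task set at speed $S$ if $\sum_iU_i\le S$. In particular, it admits $N$ copies of a task at speed $NU$. Running their jobs one after another, that processor finishes at most $\lceil NU/\ell\rceil$ of them per tick. Accordingly, we call the charge \emph{valid} for a class if that class contains a safe $(N,\lceil NU/\ell\rceil)$-scheme for arbitrarily large $N$. Nothing else will be assumed about the test.

\subsection{An Illustrative Example}\label{sec:example}
A shift register driven by a disturbance $\gamma(k)\in\R^R$ with $\|\gamma(k)\|_1\le1$ can produce the \emph{clock} signal
\begin{equation}\label{eq:clock}
\chi(s)=\frac1R\sum_{t=1}^R\gamma_t(s-t).
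\end{equation}
Call $s$ \emph{armed} if $|\chi(s)|>3/4$. For $s<s'\le s+R/2$, the two sums use disjoint coordinates of at most $3R/2$ samples, so $|\chi(s)|+|\chi(s')|\le3/2$. Armed times are therefore more than $R/2$ apart.

Add a scalar disturbance $|a(k)|\le1$ and the constraint $|\chi(k)|+|a(k)-u(k+2)|\le7/4$. One loop needs a job at tick $k+1$ only if $k$ is armed, so its average rate is at most $2/R$. Now take $N$ copies, drive all clocks to $1$ at the same $k$, and choose each $a(k)=\pm1$ opposite to the buffered input. Every copy then needs a job at tick $k+1$. The valid charge is a full job per tick, however large $R$ is.

\subsection{Goal of This Paper}
Given valid charges with $\sum_iU_i\le S$, we seek periods that satisfy \eqref{eq:LL} at speed $\sigma S$ and at which every plant tolerates as large a fraction of its disturbances as possible.

\section{Periodic Command Governor}\label{sec:CG}
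The period-$T$ controllers constructed below have memory. A standard invariance argument \cite{Bertsekas} replaces them with a CG.

Let $\Phi(x,\bu,\mathbf w)$ be the state reached from $x$ after one period with inputs $\bu$ and disturbances $\mathbf w$. For a set $\Omega$ of pairs $(x,\bu)$, put
\[
\mathcal U(x,\bu)=\{\mathbf v:\ (\Phi(x,\bu,\mathbf w),\mathbf v)\in\Omega\ \text{ for all }\mathbf w\in(\alpha\cW)^T\}.
\]
Call $\Omega$ \emph{admissible} if, for every $(x,\bu)\in\Omega$, this set is nonempty and the constraints hold throughout the period for all $\mathbf w\in(\alpha\cW)^T$.

\begin{lemma}\label{lem:CG}
Under Assumption~\ref{as:plant}, the plant tolerates $\alpha\cW$ at period $T$ if and only if some compact convex admissible set contains a point $(0,\bu_0)$. In that case every choice $\bu_{j+1}\in\mathcal U(x(jT),\bu_j)$ is safe.
\end{lemma}

\begin{proof}
Sufficiency and the last claim follow by induction on $j$. For necessity, take the closed convex hull of all triples $(x(jT),\bu_j,\bu_{j+1})$ that a safe controller can produce. This hull is compact. Let $\Omega$ be its projection on the first two components. For each generating triple, the constraints hold throughout the period and $\bu_{j+1}\in\mathcal U(x(jT),\bu_j)$. Both conditions are closed and convex in the triple, so they hold on the hull.
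\end{proof}

Given desired inputs $\mathbf r_j$, the governor minimizes $\|\mathbf v-\mathbf r_j\|_2^2$ over the convex set $\mathcal U(x(jT),\bu_j)$.

\begin{remark}
The governor may be terminated at any feasible iterate. The work $\ell$ must cover finding one such iterate, and spare processor time can improve it. We do not bound the size of a description of $\Omega$. This is why Assumption~\ref{as:cost} is needed to compare processor speeds. Without it, the theorems still compare numbers of updates.
\end{remark}

\section{Proposed Solution: From a Fleet to a Periodic Task}\label{sec:main}
We treat unmonitored and monitored schemes in turn, and then return to sets of different tasks. Both arguments use the window
\[
I_j=\{jT+1,\dots,(j+2)T-2\},
\]
which has $2(T-1)$ ticks. A job before $I_j$ sees no disturbance of period $j$ or later. A job after $I_j$ affects no input of period $j+1$ or earlier.

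\subsection{Unmonitored Schemes}

\begin{theorem}\label{thm:un}
Suppose that a plant satisfying Assumption~\ref{as:plant} has a safe unmonitored $(N,c)$-scheme, and that $\alpha=1-2(T-1)c/N>0$. Then the plant tolerates $\alpha\cW$ at period $T$.
\end{theorem}

\begin{proof}
Let $w(k)\in\alpha\cW$ be the real disturbance. We define disturbances for a simulated fleet, one period at a time.

Suppose that they are defined for the periods before $j$. Let $\mathcal R_j$ be the run of the scheme with those disturbances, followed by zeros. At most $2(T-1)c$ copies are served during $I_j$ in $\mathcal R_j$. Enlarge this set, by a fixed rule, to a set $\mathcal C_j$ of exactly that size. In period $j$, give the disturbance $0$ to the copies in $\mathcal C_j$ and $w(k)/\alpha$ to the other $\alpha N$ copies. The average disturbance is $w(k)$.

We claim that $\mathcal R_j$ and $\mathcal R_{j+1}$ serve the same copies and read the same data at every tick $k\le(j+2)T-2$. This is clear for $k\le jT$. Let $k\in I_j$ and assume the claim for earlier ticks. Since the scheme is unmonitored, both runs serve the same copies at tick $k$ and have applied the same inputs so far. The served copies lie in $\mathcal C_j$, so their disturbances also agree in the two runs. Hence the data read at tick $k$ agree, which proves the claim.

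Consequently, $\mathcal R_j$, $\mathcal R_{j+1}$, and $\mathcal R_{j+2}$ have the same inputs through period $j+1$. By causality, so does the complete simulated run. Its inputs in periods up to $j+1$ can thus be computed from $\mathcal R_j$, which involves only the real disturbances of periods before $j$. Applying the average of these inputs is therefore a period-$T$ controller. By linearity, the real pair $(x(k),u(k))$ is the average of the simulated pairs, and it lies in $\cZ$ by convexity.
\end{proof}

The next result shows that even a static table can attain this bound.

\begin{proposition}\label{prop:sharp}
Let $T\ge2$ and $c\ge1$, and let $N>2T$ be a prime with $2(T-1)c<N$. Some plant satisfying Assumption~\ref{as:plant} has a safe unmonitored $(N,c)$-scheme, but tolerates $\alpha\cW$ at a period $T'\ge T$ only if $\alpha\le1-2(T-1)c/N$.
\end{proposition}

\begin{proof}
Take a scalar disturbance $|a(k)|\le1$ and a scalar input. Put $e(k)=a(k)-u(k+2T-1)$ and $R=(2T)!$. The plant is a shift register. Its input and stored samples must lie in $[-1,1]$, and for every $k$ it must satisfy
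\begin{equation}\label{eq:sharp}
\sum_{h=0}^{N-1}|e(k-hR)|\le N-2(T-1)c .
\end{equation}

At tick $k$, serve the copies $ck,\dots,ck+c-1$ modulo $N$. A copy served in one of the ticks $k+1,\dots,k+2T-2$ gets $u(k+2T-1)=a(k)$. Otherwise this input is zero. For each copy, the first case occurs for exactly $2(T-1)c$ residues of $k$ modulo $N$. The times $k-hR$ cover all residues, so \eqref{eq:sharp} holds.

Now consider a period $T'\ge T$ and a large multiple $k$ of $T'$. If $T'\le2T$, then $T'$ divides $R$. Each time $k-hR$ starts a period, and the response to it is delayed by $2T'$ ticks. If $T'>2T$, every response is delayed by more than $2T$ ticks. In both cases $u(k-hR+2T-1)$ is determined before $a(k-hR)$ is chosen. Choosing $a(k-hR)=\pm\alpha$ with the opposite sign makes the sum in \eqref{eq:sharp} at least $N\alpha$.
\end{proof}

\subsection{Monitored Schemes}
A monitored scheduler notices which copies carry the real disturbance, so the preceding simulation is not causal. The argument that replaces it uses more structure.

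\begin{assumption}\label{as:poly}
The set $\cW$ is a polytope, $\cZ=\{z:\|Cz\|_\infty\le1\}$ for a matrix $C$ with $M$ rows, and $A_F=A+BF$ is Schur for some $F$.
\end{assumption}

Let $\mathcal X$ be the projection of $\cZ$ on the state space. Define the \emph{recovery time}
\begin{equation}\label{eq:K}
K=\sum_{s\ge0}\ \max_{x\in\mathcal X}\big\|C(A_F^sx,FA_F^sx)\big\|_\infty .
\end{equation}
It is finite, and the term $s=0$ shows that $K\ge1$. We first solve the problem on a finite horizon.

\begin{lemma}\label{lem:finite}
Suppose that a plant satisfying Assumptions~\ref{as:plant} and~\ref{as:poly} has a safe monitored $(N,c)$-scheme, and that $2(T-1)c/N\le\eta\le1/4$. For every $J\ge1$, some period-$T$ controller guarantees
\[
\|C(x(k),u(k))\|_\infty\le\Gamma:=1+8\sqrt\eta\,\log(2eMJT),\qquad 0\le k<JT,
\]
for all disturbances in $\cW$.
\end{lemma}

\begin{proof}
It suffices to consider disturbances at the vertices of $\cW$. Indeed, write each $w(k)$ as the mean of a random vertex, independently over $k$, and average the resulting inputs. This preserves the information pattern and the bound.

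\emph{Step 1: the dual certificate.} List the numbers $\pm C(x(k),u(k))$, $0\le k<JT$, in a vector $z$ indexed by a set $\mathcal Y$ of size $2MJT$. By linearity,
\[
z=z^0(w)+\sum_{h=0}^{J-1}Q_h\bu_h
\]
with fixed matrices $Q_h$. Minimizing $\max_{w,y}z_y$ over period-$T$ controllers is a finite linear program. Let $\Gamma^*\ge0$ be its value, and let $\cF_j$ be generated by the disturbances of periods up to $j$.

The optimal multipliers form a probability law for a pair $(w,Y)$ with $Y\in\mathcal Y$. They satisfy $\E z^0_Y=\Gamma^*$, and $\E(Q_h\bu_h)_Y=0$ for every $\cF_{h-2}$-measurable $\bu_h$. Here $\cF_j$ is trivial for $j<0$, and $\cF_J=\cF_{J-1}$. Define the posterior $\mu_j(y)=\Pr(Y=y\mid\cF_j)$ and its increment $\delta_j=\mu_j-\mu_{j-1}$. Then $Q_h^\top\mu_{h-2}=0$ almost surely, and the tower property gives
\begin{equation}\label{eq:orth}
Q_h^\top\mu_{-1}=0\ \text{ for all }h,\qquad Q_h^\top\delta_j=0\ \text{ for }h\ge j+2 .
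\end{equation}

\emph{Step 2: a common disturbance.} Run the scheme with the same disturbance $w$ in all copies. Copy $i$ produces $z^i=z^0+\sum_hQ_h\bu^i_h\in[-1,1]^{\mathcal Y}$, where $\bu^i_h$ is $\cF_h$-measurable. Let $\bar z$ be the average of $z^1,\dots,z^N$. By the first identity in \eqref{eq:orth},
\begin{equation}\label{eq:gap}
\Gamma^*-1\le\E\langle\mu_{J-1},z^0-\bar z\rangle=\sum_{j=0}^{J-1}\E\langle\delta_j,z^0-\bar z\rangle .
\end{equation}

\emph{Step 3: few copies can use $\delta_j$.} Put $Z^i_j=\E[z^i\mid\cF_j]$ for $0\le i\le N$, and fix $j$. Let $w'$ agree with $w$ before period $j$ and, given $\cF_{j-1}$, be an independent copy of $w$. Define
\[
g_i=\big\langle\delta_j(w),\,Z^i_{j+1}(w)-Z^i_{j+1}(w')\big\rangle .
\]
Since $\E[\delta_j(w)\mid w']=0$, we have $\E g_i=\E\langle\delta_j,z^i\rangle$. By \eqref{eq:orth},
\[
g_i-g_0=\sum_{h\le j+1}\big\langle\delta_j(w),\,Q_h\big(\bu^i_h(w)-\bu^i_h(w')\big)\big\rangle .
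\]
The two runs have identical buffers after tick $jT$. Hence $g_i=g_0$ unless copy $i$ is served during $I_j$ in at least one run. This leaves at most $2\eta N$ exceptions.

Let $\bar g$ and $\varsigma^2$ be the mean and variance of the list $g_1,\dots,g_N$. The Cauchy--Schwarz inequality gives $(\bar g-g_0)^2\le2\eta\,(\varsigma^2+(\bar g-g_0)^2)$. As $\eta\le1/4$,
\begin{equation}\label{eq:sparse}
|\bar g-g_0|\le2\sqrt\eta\,\Big(\frac1N\sum_{i=1}^Ng_i^2\Big)^{1/2}.
\end{equation}

\emph{Step 4: summing over periods.} Let $|\cdot|_N$ be the root-mean-square norm on $\R^N$. For each $y$, the vector $\mathbf Z_{j,y}=((Z^i_j)_y)_{i=1}^N$ is a martingale in $j$ with $|\mathbf Z_{j,y}|_N\le1$. Put
\[
B_{j,y}=\E\big[\,|\mathbf Z_{j+1,y}(w)-\mathbf Z_{j+1,y}(w')|_N^2\ \big|\ w\big]\le4,
\]
where $w'$ is the copy associated with $j$. By \eqref{eq:gap}, \eqref{eq:sparse}, and the inequalities of Minkowski and Jensen,
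\begin{equation}\label{eq:sum}
\Gamma^*-1\le2\sqrt\eta\,\sum_{y}\E\sum_j|\delta_j(y)|\sqrt{B_{j,y}} .
\end{equation}
Conditional independence gives
\[
\E[B_{h,y}\mid\cF_{h-1}]=2\,\E\big[\,|\mathbf Z_{h+1,y}|_N^2-|\mathbf Z_{h-1,y}|_N^2\ \big|\ \cF_{h-1}\big].
\]
Given $\cF_j$, the sum of these terms over $h>j$ telescopes to at most $4$. Thus $\E[\sum_{h\ge j}B_{h,y}\mid\cF_j]\le8$.

Apply the Lemma in the Appendix to each martingale $\mu_j(y)$. The sum over $y$ in \eqref{eq:sum} is at most
\[
4\sum_y\mu_{-1}(y)\log\frac{e}{\mu_{-1}(y)}\le4\log(e|\mathcal Y|).
\]
Therefore $\Gamma^*\le\Gamma$.
\end{proof}

To obtain an infinite horizon, we superpose time shifts of this controller.

\begin{theorem}\label{thm:mon}
Suppose that a plant satisfying Assumptions~\ref{as:plant} and~\ref{as:poly} has a safe monitored $(N,c)$-scheme. Let $\sigma\ge8$ and $(T-1)c/N\le1/\sigma$. If
\begin{equation}\label{eq:alpha}
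\alpha=1-\frac{12}{\sqrt\sigma}\log\big(13MKT\sqrt\sigma\big)
\end{equation}
is positive, then the plant tolerates $\alpha\cW$ at period $T$.
\end{theorem}

\begin{proof}
Put $\eta=2/\sigma$, $L=\lceil K/\sqrt\eta\rceil$, and $J=L+2\le5K/(2\sqrt\eta)$. First let the disturbance range over all of $\cW$.

For each $s\ge0$, simulate a plant that starts from zero at period $\max\{0,s-L+1\}$. It receives the real disturbance through period $s$, and zero afterwards. It uses the controller of Lemma~\ref{lem:finite} through period $s+1$, and $u=Fx$ afterwards. Its state at the switching time $(s+2)T$ lies in $\Gamma\mathcal X$ and depends only on disturbances through period $s$. All its inputs therefore respect the period-$T$ information pattern.

Apply to the real plant $1/L$ times the sum of the simulated inputs. Each disturbance sample enters exactly $L$ simulated plants, so the real trajectory is $1/L$ times the sum of their trajectories. At any tick, at most $L+1$ of them have started and not yet switched. The others switched at distinct times. By \eqref{eq:K},
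\[
\|C(x(k),u(k))\|_\infty\le\Gamma\,\frac{L+1+K}{L}\le\Gamma(1+2\sqrt\eta).
\]
By scaling, the plant tolerates any fraction of $\cW$ up to the reciprocal of this bound. That reciprocal is at least
\[
1-(\Gamma-1)-2\sqrt\eta\ \ge\ 1-8\sqrt\eta\,\log\frac{5e^{5/4}MKT}{\sqrt\eta}\ \ge\ \alpha .\qedhere
\]
\end{proof}

\subsection{Schedulability}
We now apply the two theorems to each task separately. The plants and job costs may all differ.

\begin{corollary}\label{cor}
Let Assumptions~\ref{as:plant} and~\ref{as:cost} hold for all tasks, let $\sum_iU_i\le S$, and put $T_i=\lceil\ell_i/(\sigma U_i)\rceil$. Then EDF meets all deadlines at speed $\sigma S$. The governor of Section~\ref{sec:CG} keeps plant $i$ safe against $\alpha_i\cW_i$ in each of the following cases.
\begin{enumerate}
\item[(i)] $U_i$ is valid for unmonitored schemes, $\sigma>2$, and $\alpha_i=1-2/\sigma$.
\item[(ii)] $U_i$ is valid for monitored schemes, Assumption~\ref{as:poly} holds, $\sigma\ge8$, and $\alpha_i>0$ is given by \eqref{eq:alpha} with $M_i$, $K_i$, and $T_i$.
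\end{enumerate}
\end{corollary}

\begin{proof}
Since $\ell_i/T_i\le\sigma U_i$, condition \eqref{eq:LL} holds at speed $\sigma S$. Also $(T_i-1)U_i/\ell_i<1/\sigma$. For large $N$, the schemes provided by validity thus satisfy $(T_i-1)c/N\le1/\sigma$. Apply Theorem~\ref{thm:un} or~\ref{thm:mon}, and then Lemma~\ref{lem:CG}.
\end{proof}

\begin{remark}\label{rem:speed}
The fraction in (i) is best possible. In Proposition~\ref{prop:sharp}, fix any $T\ge2$ and let $c/N$ approach $1/(\sigma(T-1))$ from below. A speedup of $\sigma$ then pays only for periods $T'\ge T$.

In (ii), the loss is at most $\epsilon\in(0,1)$ for a speedup $\sigma=O(\epsilon^{-2}\log^2(2\mathsf m/\epsilon))$, where $\mathsf m=\max_iM_iK_i\lceil\ell_i/U_i\rceil$ is the \emph{problem size}.
\end{remark}

\section{Worst-Case Study\textemdash The Squared Logarithm Is Necessary}\label{sec:low}
This section proves that Theorem~\ref{thm:mon} has the right exponent.

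\begin{theorem}\label{thm:low}
There is an absolute constant $\epsilon_0>0$ such that, for every large integer $p$, some plant satisfying Assumptions~\ref{as:plant} and~\ref{as:poly} has the following properties:
\begin{enumerate}
\item[(i)] $\cW=-\cW$ and $\log(MK)=O(\sqrt p\,\log^5p)$;
\item[(ii)] it does not tolerate $(1-\epsilon_0)\cW$ at any period $T\ge2$;
\item[(iii)] it has a safe monitored $(N,c)$-scheme with $c/N=4/p$.
\end{enumerate}
\end{theorem}

Running such fleets side by side shows that $U=4\ell/p$ is a valid charge. A periodic task that loses at most $\epsilon_0$ needs $T=1$, and hence a speedup $p/4\ge(\log\mathsf m)^{2-o(1)}$.

The plant accumulates loads along the paths of a tree, and different paths are tested at different times. Against a periodic controller, the disturbance can make the load of some path high. The monitored scheme prevents any one path from having a high load in many copies, so it can serve the endangered copies when their path is tested.

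Throughout, $p$ is large and
\[
D=\lceil\sqrt p\,\log^4p\rceil,\qquad m=p^{14},\qquad n=m^3,\qquad \Xi=\sqrt p\,\log p .
\]

\subsection{One Level of the Tree}
By Kashin's theorem \cite{Kashin}, there are an absolute constant $c_0\in(0,1]$ and a $2n\times n$ matrix $G$ with orthonormal columns such that $\|Gx\|_1\ge c_0\sqrt n\,\|x\|_2$ for all $x$. The rows of $G$ have Euclidean norm at most $1$. If $G$ is multiplied on the right by a uniformly random orthogonal matrix, each entry exceeds $n^{-1/4}$ in absolute value with probability at most $2e^{-\sqrt n/2}$. We may therefore assume that $|G_{ht}|\le n^{-1/4}$ for all $h,t$.

Put $\kappa=c_0/100$ and
\[
\xi(e,r)=c_0\big(Ge+(I-GG^\top)r\big),\qquad e\in\R^n,\quad r\in\R^{2n}.
\]

\begin{lemma}\label{lem:level}
\begin{enumerate}
\item[(a)] If $\|e\|_\infty\le1$, then $\|\xi(e,r)\|_\infty\le1$ for some $r$ with $\|r\|_\infty\le1/c_0$.
\item[(b)] There is a finite grid in $[-1,1]$ with the following property. Let $f_1,\dots,f_n$ be independent and uniform on the grid, let $\hat f_t$ depend only on $f_1,\dots,f_{t-1}$, and let $r$ be any function of $f$. Then $\E\|\xi(f-\hat f,r)\|_1\ge2n\kappa$.
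\item[(c)] For $t=1,\dots,n$, let an opponent reveal $f^1_t,\dots,f^m_t\in[-1,1]$, after which we choose $S_t\subset[m]$. Put $e^i_t=f^i_t(1-p\mathbf 1[i\in S_t])$. Some deterministic rule guarantees $|S_t|\le2m/p$ for all $t$, $\|Ge^i\|_\infty\le\Xi$ for all $i$, and
\[
\sum_{i=1}^m\frac{|\langle\beta,Ge^i\rangle|}{2n}\le p\sqrt m\qquad\text{for all }\beta\in\{\pm1\}^{2n}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By linear programming duality,
\[
\min\{\|r\|_\infty:G^\top r=e\}=\max\{\langle x,e\rangle:\|Gx\|_1\le1\}\le1/c_0 .
\]
A minimizer gives $\xi(e,r)=c_0r$.

(b) Put $e=f-\hat f=G^\top\xi/c_0$. If $\|\xi\|_1\le4n\kappa$, then $e$ lies in the set $\mathcal K$ equal to $n/25$ times the symmetric convex hull of the rows of $G$. This hull is covered by the cross-polytopes spanned by $n$ of the rows. Hence
\[
\operatorname{vol}\mathcal K\le\binom{2n}{n}\frac{(2n/25)^n}{n!}<1 .
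\]
Use as grid the midpoints of $q$ equal subintervals of $[-1,1]$. At the first coordinate where two sequences $f$ differ, their vectors $e$ differ by at least $2/q$. The open cubes of side $2/q$ centered at these vectors are thus disjoint. So
\[
\Pr(e\in\mathcal K)\le2^{-n}\operatorname{vol}\big(\mathcal K+[-1/q,1/q]^n\big)\le1/2
\]
for large $q$, which proves (b).

(c) Fix a deterministic opponent, and put each $i$ in each $S_t$ independently with probability $1/p$. Then $e^i_t$ is a martingale difference bounded by $p$, with conditional variance at most $p$. For $i\ne i'$, the product $e^i_te^{i'}_t$ is a martingale difference bounded by $p^2$. Also $|G_{ht}e^i_t|\le1$. The inequalities of Chernoff, Freedman \cite{Freedman}, and Azuma give
\begin{align*}
\Pr(|S_t|>2m/p)&\le\exp(-m/(3p)),\\
\Pr(|(Ge^i)_h|>\Xi)&\le2\exp(-\Xi^2/(2p+2\Xi)),\\
\Pr(|\langle e^i,e^{i'}\rangle|>p^2n/m)&\le2\exp(-n/(2m^2)).
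\end{align*}
Each bound decays faster than any power of $p$, and there are polynomially many events. So no opponent can force one of them. The game has perfect information and finitely many moves, so backward induction gives a deterministic rule that avoids them all.

Under that rule, the Gram matrix of $e^1,\dots,e^m$ has norm at most $2p^2n$. Thus $\sum_i\langle G^\top\beta,e^i\rangle^2\le(2np)^2$, and the Cauchy--Schwarz inequality completes the proof.
\end{proof}

\subsection{Setting}
In this section, the input \emph{at step $k$} means $u(k+2)$, and service \emph{at step $k$} means a job at tick $k+1$. A monitored scheme thus sees the disturbances of step $k$ before it chooses whom to serve at that step, and it can set their inputs from step $k$ on. For a period $T\ge2$, the input at step $k$ depends only on disturbances before step $k$.

\emph{The tree.} Take a rooted tree of depth $D$ in which every inner node $v$ has the children $(v,h,b)$, with \emph{index} $h\in[2n]$ and \emph{sign} $b\in\{\pm1\}$. Write $|v|$ for the depth of $v$. A \emph{flow} is a nonnegative function $\pi$ on the nodes such that
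\[
\pi(\mathrm{root})=1,\qquad \pi(v,h,+1)+\pi(v,h,-1)=\pi(v)\quad\text{for all }v,h .
\]
A flow sums to $1$ over the nodes that have a given sequence of indices.

A \emph{sign rule} chooses one sign $b(v,h)$ for each pair $(v,h)$. The indicator of the nodes reachable under a sign rule is a flow. A \emph{random descent} under a sign rule chooses the indices independently and uniformly, and takes the signs from the rule.

\emph{The signals.} Put $n'=n+p$ and $\bar\tau=Dn'+(4n)^D$. Let $\tau$ be a bijection from the leaves to the integers in $(Dn',\bar\tau]$. At every step, the disturbance has four independently chosen parts:
\begin{itemize}
\item an alarm $a\in[-1,1]$;
\item a feed $f\in[-1,1]$;
\item a vector $\gamma$ that drives the clock \eqref{eq:clock}, with $R=2\bar\tau$;
\item marks $g(v)$ on the nodes, such that $|g|\le\pi$ for some flow $\pi$.
\end{itemize}
The input consists of a scalar $\hat a$ and, for every inner node $v$, vectors $\hat f(v)\in\R^n$ and $r(v),q(v)\in\R^{2n}$.

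\emph{The loads.} For each \emph{start} $s\in\mathbb Z$, put $s_d=s+dn'$. Level $d$ of this start consists of the steps $s_d+1,\dots,s_{d+1}$. For an inner node $v$ of depth $d$, define
\begin{gather*}
g_s(v)=g(v;s_d+1),\qquad e_s(v)_t=f(s_d+t)-\hat f_t(v;s_d+t)\quad(t\in[n]),\\
\xi_s(v)=\xi\big(e_s(v),r(v;s_{d+1})\big).
\end{gather*}
Let $q_s(v)$ be $q(v;s_D)$ with the mean of its entries subtracted. Each scalar sample of $\hat f$, $r$, and $q$ belongs to exactly one start.

If the path to the leaf $y$ passes through $v_0,\dots,v_{D-1}$ with indices $h_d$ and signs $b_d$, its load is
\begin{equation}\label{eq:load}
\lambda_s(y)=\frac1D\sum_{d=0}^{D-1}\Big(g_s(v_d)+b_d\,\xi_s(v_d)_{h_d}+q_s(v_d)_{h_d}\Big).
\end{equation}

\emph{The constraints.} For every step $k$ and leaf $y$, with $s=k-\tau(y)$, we require
\begin{equation}\label{eq:con}
4|\chi(s)|+|\lambda_s(y)|+2|a(k)-\hat a(k)|\le7+\kappa/2 .
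\end{equation}
The state stores the last $3\bar\tau+2$ samples of all signals, and \eqref{eq:con} is imposed at tick $k+2$. We also require all inputs and stored samples to lie in $[-n,n]$.

This is a time-invariant plant with nilpotent $A$ and symmetric polytopes $\cW$ and $\cZ$. Its dimension, the number of constraints, and the $\ell_1$ norms of the rows of $C$ are all at most $\exp(O(D\log p))$. With $F=0$, the same bound holds for $K$. This proves Theorem~\ref{thm:low}(i).

\subsection{Periodic Control}
Consider any controller of period $T\ge2$ acting against the full set $\cW$. Fix $s\ge R$, and make $\chi(s)=1$. At every step choose $a=\pm1$ so that $|a-\hat a|\ge1$. Draw the $n$ feeds of each level independently from the grid of Lemma~\ref{lem:level}(b), and set the other feeds to zero.

When level $d$ ends, let $b(v,h)$ be the sign of $\xi_s(v)_h$ for all $v$ of depth $d$, with $+1$ at zero. At the first step of each level, use as marks the indicator flow of the sign rule defined so far, extended arbitrarily. Set the marks to zero at the other steps.

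Take a random descent under the final sign rule, with indices independent of the feeds. Every mark in \eqref{eq:load} equals $1$, and every term $q_s(v_d)_{h_d}$ has mean zero. The node $v_d$ is determined by the earlier indices and the earlier levels. Conditioning on these and applying Lemma~\ref{lem:level}(b) gives $\E[b_d\xi_s(v_d)_{h_d}]\ge\kappa$.

Thus $\E\lambda_s(y)\ge1+\kappa$, and the left side of \eqref{eq:con} is at least $7+\kappa$ for some outcome. By scaling, tolerating $\alpha\cW$ requires $\alpha(7+\kappa)\le7+\kappa/2$. This proves Theorem~\ref{thm:low}(ii) with $\epsilon_0=\kappa/16$.

\subsection{Monitored Control}
In the background, every copy is served once in every $p$ steps. The last $p$ steps of a level use no feeds, so these jobs have time to load inputs $r$ and $q$ that depend on the feeds of that level. Inputs that are not specified are zero.

For a given start, a copy is \emph{passive} at $v$ if it uses $\hat f(v)=0$ and the vector $r(v)$ from Lemma~\ref{lem:level}(a). Then $\|\xi_s(v)\|_\infty\le1$. A copy that is passive everywhere and uses $q=0$ has $|\lambda_s(y)|\le2$ for all leaves. The next lemma shows that a team of copies can do better.

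\begin{lemma}\label{lem:team}
Fix a start $s$ and a team of $m$ copies. With at most $2m/p$ additional jobs at each step in $(s,s_D]$, and with inputs in $[-n,n]$, a monitored scheme can ensure the following for every leaf $y$. All members have $|\lambda_s(y)|\le3$, and at most $m/p$ members have $|\lambda_s(y)|>1+\kappa/2$.
\end{lemma}

\begin{proof}
We drop the subscript $s$ and put $\Lambda=1+\log_2(Dp^2)$.

\emph{Step 1: the strategy.} At the first step of level $d$, choose for each member a flow that dominates the absolute values of its marks. Let $\pi_d$ be the average of these flows. Call a node $v$ of depth $d$ \emph{popular} if $\pi_d(v)\ge p^{-2}$. At most $p^2$ popular nodes share a sequence of indices.

During the level, serve the sets $S_t$ of Lemma~\ref{lem:level}(c), and let $e^{i,d}$ be the resulting vectors. Member $i$ either is passive at $v$ or \emph{bets} at $v$. To bet, it uses $\hat f_t(v)=pf^i_t\mathbf 1[i\in S_t]$ and $r(v)=0$, so that $\xi^i(v)=c_0Ge^{i,d}$. Put $\zeta^i(v)=\xi^i(v)$ where it bets, and $\zeta^i(v)=0$ elsewhere. Then $\|\zeta^i(v)\|_\infty\le\Xi$.

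For a sign rule $b$, let $V^i_b(v)$ be the expected sum of $b(v',h)\zeta^i(v')_h$ along a random descent from $v$. The \emph{exposure} of $v$ for member $i$ is $\max_b|V^i_b(v)|$, computed from the levels completed so far. Once this reaches $3\Lambda\Xi$, the node is permanently \emph{closed} for $i$. Member $i$ bets exactly at the popular nodes that have no ancestor closed for $i$.

One level changes an exposure by at most $\Xi$, and the exposure of a closed node does not change. All exposures therefore stay at most $4\Lambda\Xi$.

\emph{Step 2: heavy and light edges.} After the last feed, consider the flow $\nu=D^{-1}\sum_d\pi_d$. Let $\bar b(v,h)$ be a sign that maximizes $\nu(v,h,b)$. Call the edge with the other sign \emph{light}, and call $v$ \emph{large} if $\nu(v)\ge1/(Dp^2)$.

The flow $\nu$ never increases along a path, and it at least halves across a light edge. So popular nodes and their ancestors are large. Moreover, on any path at most $\Lambda$ light edges leave large nodes.

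\emph{Step 3: the bets are small on every path.} Write $V^i=V^i_{\bar b}$, which vanishes at the leaves, and use the input
\[
q^i(v)_h=V^i(v)-\bar b(v,h)\,\zeta^i(v)_h-V^i\big(v,h,\bar b(v,h)\big).
\]
Its mean over $h$ is zero by the definition of $V^i$. For either sign $b$, and with $\bar b=\bar b(v,h)$,
\[
b\,\zeta^i(v)_h+q^i(v)_h=V^i(v)-V^i(v,h,b)+\Big[(b-\bar b)\zeta^i(v)_h+V^i(v,h,b)-V^i(v,h,\bar b)\Big].
\]
The bracket vanishes unless the edge is light and $v$ is large. It is always at most $10\Lambda\Xi$ in absolute value. Telescoping along any path gives, for large $p$,
\begin{equation}\label{eq:bets}
\Big|\sum_d\big(b_d\,\zeta^i(v_d)_{h_d}+q^i(v_d)_{h_d}\big)\Big|\le14\Lambda^2\Xi\le\frac{\kappa D}{4}.
\end{equation}
In the sum in \eqref{eq:load}, each mark and each passive node contributes at most $1$. Hence $|\lambda^i(y)|\le2+\kappa/4\le3$. All the inputs used lie in $[-n,n]$.

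\emph{Step 4: few members close a given node.} For a node $v'$ of depth $d$, put $\beta^i(v')=|\langle\bar b(v',\cdot),Ge^{i,d}\rangle|/(2n)$. Lemma~\ref{lem:level}(c) gives $\sum_i\beta^i(v')\le p\sqrt m$.

In the definition of $V^i_b(v)$, write $b=\bar b+(b-\bar b)$. By Step~2, the second part contributes at most $2\Lambda\Xi$. A descent from $v$ visits $v'$ with probability at most $(2n)^{|v|-|v'|}$. So at every stage, the exposure of $v$ for member $i$ is at most
\[
2\Lambda\Xi+\sum_{v'}(2n)^{|v|-|v'|}\beta^i(v'),
\]
where $v'$ runs over the popular nodes at or below $v$.

The weights in this sum total at most $Dp^2$. If $v$ is closed for $i$, the sum is at least $\Lambda\Xi\ge1$. Therefore at most $Dp^3\sqrt m$ members ever close $v$. For a fixed leaf $y$, at most $D^2p^3\sqrt m\le m/p^2$ members close some ancestor of $y$.

\emph{Step 5: few members have a high load on $y$.} Let $\omega^i$ be $1/D$ times the sum of $|g^i(v)|$ over the ancestors $v$ of $y$ that are not popular. The average of $\omega^i$ over the team is at most $p^{-2}$. So at most $4m/(\kappa p^2)$ members have $\omega^i>\kappa/4$.

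Consider a member that is excluded neither here nor in Step~4. It bets at every popular ancestor of $y$. Apart from the terms in \eqref{eq:bets}, a popular ancestor contributes at most $1$ to the sum in \eqref{eq:load}, and any other ancestor contributes at most $1+|g^i(v)|$. Thus
\[
|\lambda^i(y)|\le1+\omega^i+\kappa/4\le1+\kappa/2 .
\]
The number of excluded members is at most $(1+4/\kappa)m/p^2\le m/p$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:low}(iii)]
Take $N=pm\bar\tau$. For each start $s$, divide the copies for which $s$ is armed into teams of size $m$ and a remainder of fewer than $m$ copies. Each team follows Lemma~\ref{lem:team} for that start. All other copies are passive for it.

At step $s+\tau(y)$, serve the remainder and the team members with $|\lambda_s(y)|>1+\kappa/2$, and give them $\hat a=a$. The left side of \eqref{eq:con} is then at most
\begin{itemize}
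\item $3+2+2$ if $s$ is not armed;
\item $4+3+0$ if $s$ is armed and the copy is served in this way;
\item $4+(1+\kappa/2)+2$ in the remaining case.
\end{itemize}
The scheme is therefore safe.

It remains to count jobs. Armed starts of one copy are more than $\bar\tau$ apart, so a copy is in at most one active team at a time. The teams thus need at most $2N/p$ jobs per step. The remainders of the $\bar\tau$ active starts need at most $m\bar\tau=N/p$ jobs, and the background service needs $N/p$. Hence $c=4N/p$ suffices.
\end{proof}

\section{Conclusion}\label{sec:con}
For constrained linear plants with buffered inputs and fixed update costs, state-dependent scheduling can improve an additive admission test only by a limited amount. When plants are observed only by their own jobs, periodic EDF with speedup $\sigma>2$ loses exactly the fraction $2/\sigma$ of the disturbance set in the worst case. With free monitoring and under Assumption~\ref{as:poly}, the speedup needed for a small constant loss is $\log^{2\pm o(1)}$ of the problem size in the worst case.

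The constants in Theorem~\ref{thm:mon} are conservative and the plant of Theorem~\ref{thm:low} is very large, so these two results describe growth rates. It remains open whether Theorem~\ref{thm:mon} holds uniformly for one-sided constraints, and what changes when the cost of a job depends on the control law.

\section*{Appendix}
\begin{lemma-non}
On a finite probability space, let $f_{-1},f_0,\dots,f_{J-1}$ be an $(\cF_j)$-martingale with values in $[0,1]$ and constant initial value $f_{-1}=\phi$. Let $B_0,\dots,B_{J-1}$ be nonnegative random variables, not necessarily adapted, with $\E[\sum_{h\ge j}B_h\mid\cF_j]\le8$ for all $j\ge0$. Then
\[
\E\sum_{j=0}^{J-1}|f_j-f_{j-1}|\sqrt{B_j}\le4\phi\log(e/\phi),
\]
where the right side is zero if $\phi=0$.
\end{lemma-non}

\begin{proof}
We may assume that $\phi>0$. Put $f^*_j=\max_{-1\le h\le j}f_h$ and $\psi(t)=t\log t$. For $a>0$ and $b\ge0$, Taylor's theorem gives
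\[
\psi(b)-\psi(a)-\psi'(a)(b-a)\ge\frac{(b-a)^2}{2\max\{a,b\}} .
\]
A nonnegative martingale stays at zero once it gets there, and $\psi\le0$ on $[0,1]$. Summing and taking expectations therefore yields
\[
\E\sum_j\frac{(f_j-f_{j-1})^2}{f^*_j}\le2\phi\log(1/\phi).
\]

Next, summation by parts gives
\[
\sum_jf^*_jB_j=f^*_0\sum_{h\ge0}B_h+\sum_{j\ge1}(f^*_j-f^*_{j-1})\sum_{h\ge j}B_h .
\]
The coefficient of $\sum_{h\ge j}B_h$ is nonnegative and $\cF_j$-measurable. By the hypothesis and Doob's maximal inequality,
\[
\E\sum_jf^*_jB_j\le8\,\E f^*_{J-1}\le8\int_0^1\min\{1,\phi/t\}\,dt=8\phi\log(e/\phi).
\]
The Cauchy--Schwarz inequality combines the two bounds and proves the claim.
\end{proof}

\end{document}
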